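\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Estimation of Monotone Models\\ under Unknown Totally Positive Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a monotone multi-index model with nonnegative index vectors, the regression function is coordinate-wise monotone in $s$ of the $d$ input variables. We study this model with a bounded response and an input distribution that is unknown and may be strongly dependent. If the relevant inputs are totally positive (MTP$_2$), we show that $O(\epsilon^{-1}s\log(ed/s))+\exp(\tilde O(\sqrt s/\epsilon))$ samples suffice for squared $L_2$ loss $\epsilon$, for any number of indices and any monotone transfer function. For this class, and for $\epsilon$ between $s^{-1/2}$ and a small constant, the exponent is optimal up to logarithms even when the inputs are independent. More generally, the bound holds with $\sqrt m$ in place of $\sqrt s$ whenever the relevant inputs are an unknown monotone function of $m$ unobserved independent variables. The proof constructs one net of monotone functions that serves all such distributions at once. The resulting estimator is not computationally efficient. When the whole input vector is totally positive, we give a second estimator that uses $O(\log d)$ samples and $O(d\log d)$ time for fixed $s$ and $\epsilon$, with a worse dependence on these two parameters.
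\end{abstract}

\section{Introduction}
Let $X\in\R^d$ be a vector of inputs, and let $Y$ be a bounded response. In a \emph{monotone multi-index} (MMI) model, $\E[Y|X]=f(\beta^TX)$ for a nonnegative $d\times k$ matrix $\beta$ and a coordinate-wise monotone transfer function $f$. Gamarnik and Gaudio \cite{GG20} showed that $O(\log d)$ samples suffice when $\beta$ has a constant number $s$ of nonzero rows. They assume that the coordinates of $X$ are i.i.d.\ with a known smooth density, and that $f$ is Lipschitz with a positive definite expected Hessian. Their estimator solves integer programs, and their bound becomes informative only after $\exp(\Omega(s^2))$ samples. If $k=s$ and $f$ is an arbitrary monotone function, the model is that of sparse isotonic regression \cite{GG19}.

Independence is hard to justify in the applications that motivate monotonicity. For example, suppose that the risk of a disease increases with each of several clinical measurements. The measurements themselves tend to rise together, because they respond to common causes that are not recorded. Their joint distribution, which we call the \emph{design}, is then both dependent and unknown. The standard model for this kind of dependence is total positivity \cite{KR80}, also known as the FKG lattice condition \cite{FKG71}. It allows arbitrarily strong correlations.

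For independent inputs, Bshouty and Tamon \cite{BT96} showed that monotone Boolean functions of $s$ variables can be learned to error $\epsilon$ from $\exp(\tilde O(\sqrt s/\epsilon))$ samples. Thus, at fixed accuracy, monotonicity avoids an exponential dependence on the dimension. Their method is approximation by low-degree polynomials. It has been extended to continuous product distributions \cite{Kunsch19,HY22}. Results for dependent inputs have required additional structure, such as a shallow decision tree for the density \cite{BLMT23} or a graphical model with decay of correlations \cite{CGMV26}. The statistical theory of isotonic regression (e.g.\ \cite{HWCS19}) treats the dimension as fixed. To our knowledge, no subexponential bound was known for the class of all totally positive designs. We show that the Bshouty--Tamon sample bound holds for this entire class, with no knowledge of the design.

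\subsection{Notation}
We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $x\wedge y$, $x\vee y$ for the coordinate-wise minimum and maximum. A scalar or vector-valued map is \emph{monotone} if it preserves $\preceq$. All maps are Borel. Let $\overline\R=[-\infty,\infty]$. A monotone $g:\R^s\to[0,1]$ is extended to $\overline\R^s$ by $g(x)=\sup\{g(y):y\in\R^s,\ y\preceq x\}$, where $\sup\emptyset=0$.

Let $[q]=\{1,\dots,q\}$, and let $x_I$ be the subvector of $x$ indexed by $I$. Throughout, $U$ is uniform on $[0,1]^m$. For $u\in[0,1]^m$ and $t\in\R$, the point $u+t$ is obtained by adding $t$ to every coordinate and clipping to $[0,1]$. Norms $\|\cdot\|_p$ of functions refer to the law of $X$ or of $U$, according to the domain. The letters $C$ and $c$ denote positive absolute constants that may change between appearances, and $\tilde O$ hides powers of $\log(sm/\epsilon)$.

\subsection{The Model}
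We observe independent copies of $(X,Y)\in\R^d\times[0,1]$, where
\begin{equation}\label{eq:model}
\E[Y|X]=g^\star(X),\qquad g^\star(x)=f^\star(\beta^{\star T}x).
\end{equation}
Here $f^\star:\R^k\to[0,1]$ is monotone, $\beta^\star$ is nonnegative, and the nonzero rows of $\beta^\star$ lie in an unknown set $I^\star$ of size $s$. The case $s=d$ is allowed. We place no restriction on $k$, and $f^\star$ need not be continuous. Equivalently, $g^\star$ is an arbitrary monotone function of $x_{I^\star}$, and we also regard it as a function on $\R^s$.

Fix $\epsilon\in(0,1/2]$. As in \cite{GG20}, we seek an estimator $\hat g$ with
\[\PP\left(\|\hat g-g^\star\|_2^2>\epsilon\right)\le\epsilon .\]
We call such an estimator \emph{$\epsilon$-accurate}. We consider two classes of designs.

\begin{definition}\label{def:tp}
A random vector $X$ is \emph{totally positive} if, for all monotone maps $\psi_i:\R\to\mathbb Z$ with finite range, the mass function $\pi$ of $(\psi_i(X_i))_i$ satisfies
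\begin{equation}\label{eq:lattice}
\pi(a\wedge a')\,\pi(a\vee a')\ge\pi(a)\,\pi(a')\qquad\text{for all }a,a'.
\end{equation}
\end{definition}
By the four functions theorem \cite{KR80}, this holds whenever $X$ has a density satisfying \eqref{eq:lattice} with respect to a product measure, which is the usual MTP$_2$ condition. Examples include independent coordinates, Gaussian vectors whose precision matrix has nonpositive off-diagonal entries, and ferromagnetic Ising models on any graph and at any temperature. Subvectors inherit the property, so hidden variables are allowed.

\begin{definition}\label{def:sources}
A random vector in $\R^s$ is a \emph{monotone design with $m$ sources} if it has the law of $T(U)$ for some monotone $T:[0,1]^m\to\overline\R^s$.
\end{definition}
By the quantile transform, any monotone function of $m$ independent real random variables qualifies. This covers nonnegative mixtures of independent factors, as well as structural equation models with monotone equations. Neither $T$ nor $U$ is observed. The following fact is classical for finite alphabets (see e.g.\ \cite{GrG06}).

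\begin{proposition}\label{prop:tp}
A totally positive vector in $\R^s$ is a monotone design with $s$ sources.
\end{proposition}

\subsection{Outline}
The analysis in \cite{GG20} uses the fact that multiplication by a nonnegative matrix cannot increase the number of monotone labelings of a sample. Our starting point is the analogous observation for the map that generates the design. If $X_{I^\star}=T(U)$, then $g^\star\circ T$ is a monotone function of independent variables. For each \emph{fixed} $T$, the result of \cite{BT96} therefore provides a small net, and if $T$ were known we could minimize the empirical loss over it \cite{BI91}.

The difficulty is that $T$ is unknown. A small net for each distribution in a family does not imply learnability over the family \cite{DKRZ94}. Nor can we simply approximate $T$. A union bound over its coordinates would require error $1/s$ in each, and at this accuracy the bound of \cite{BT96} is no longer subexponential.

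We instead compare two maps $T$ and $T'$ through the partial order. In Section \ref{sec:sprinkling}, we show that if their coordinates are close after smoothing, then $T(U^-)\preceq T'(U^+)$ with high probability, where $U^-$ and $U^+$ are slight perturbations of $U$. No monotone function can then distinguish $T$ from $T'$. The accuracy $1/s$ per coordinate now costs only logarithmic factors in the exponent.

Section \ref{sec:discrete} reduces real inputs to a finite alphabet, and Section \ref{sec:net} constructs a net that does not depend on the design. Section \ref{sec:estimation} presents the two estimators. Section \ref{sec:lower} gives lower bounds, and Section \ref{sec:conclusion} lists open questions.

\subsection{Contributions}
Our main result is a sample bound that holds uniformly over monotone designs.

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, suppose that $X_{I^\star}$ is a monotone design with $m$ sources. The other coordinates of $X$ may be arbitrary. There is an estimator, given only $s$, $m$, $\epsilon$ and the samples, that is $\epsilon$-accurate whenever
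\[
n\ge\frac{Cs\log(ed/s)}{\epsilon}+\exp\left(\frac{C\sqrt m}{\epsilon}\log^3\frac{sm}{\epsilon}\right).
\]
Its output is a monotone function of $s$ coordinates. If $X_{I^\star}$ is totally positive, the statement holds with $m=s$.
\end{theorem}

For $s^{-1/2}\le\epsilon\le c$, one needs $\exp(c\sqrt s/\epsilon)$ samples even when the design is known to be uniform (Proposition \ref{prop:lower}). In this range, unknown totally positive dependence of any strength therefore changes the exponent by at most logarithmic factors. The weaker condition of association does not suffice (Proposition \ref{prop:assoc}). Moreover, Theorem \ref{thm:main} covers designs under which low-degree polynomial approximation fails (Proposition \ref{prop:degree}).

The estimator in Theorem \ref{thm:main} searches a very large finite class. Our second result concerns running time in the regime of \cite{GG20}, where $s$ and $\epsilon$ are constant.

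\begin{theorem}\label{thm:greedy}
In the model \eqref{eq:model}, suppose that the whole vector $X$ is totally positive. There is an $\epsilon$-accurate estimator, given only $s$, $\epsilon$ and the samples, that uses
\[n\le(s/\epsilon)^C\log d+\exp\left((s/\epsilon)^C\right)\]
samples and at most $(s/\epsilon)^C\,nd$ arithmetic operations and comparisons.
\end{theorem}

We prove the two central statements, Lemma \ref{lem:compare} and Theorem \ref{thm:net}, in the main text. The remaining proofs are in Section \ref{sec:proofs}.

\section{Comparison of Monotone Maps}\label{sec:sprinkling}
Fix $s$, $m$ and an accuracy $\tau\in(0,1/2]$. Set
\begin{equation}\label{eq:params}
r\triangleq\lceil6\log(s/\tau)\rceil,\qquad\delta\triangleq\frac{\tau}{2r\sqrt m},\qquad L\triangleq\lceil2m/\tau\rceil .
\end{equation}
Given $U$, draw independent noisy copies $U^{(1)},\dots,U^{(r)}$. In each copy, every coordinate of $U$ is independently replaced by a fresh uniform variable with probability $\delta$. Let
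\[
U^+\triangleq\left(U\vee U^{(1)}\vee\dots\vee U^{(r)}\right)+\frac1L,\qquad
U^-\triangleq\left(U\wedge U^{(1)}\wedge\dots\wedge U^{(r)}\right)-\frac1L .
\]
Define the noise operator by $(Nh)(u)\triangleq\E[h(U^{(1)})\mid U=u]$. The first lemma says that these perturbations have little effect on any one monotone function.

\begin{lemma}\label{lem:sprinkle}
Let $G:[0,1]^m\to[0,1]$ be monotone.
\begin{enumerate}
\item[(a)] For all $t\in\R$, we have $\E|G(U+t)-G(U)|\le m|t|$.
\item[(b)] We have $\E[G(U^+)-G(U)]\le\tau$, $\E[G(U)-G(U^-)]\le\tau$, and $\|G-NG\|_1\le2\tau$.
\end{enumerate}
\end{lemma}

For maps $T,T':[0,1]^m\to[q]^s$, let
\begin{equation}\label{eq:Delta}
\Delta(u)\triangleq\max_{i\in[s],\,t\in[q]}\left|N\big(\one\{T_i\le t\}-\one\{T'_i\le t\}\big)(u)\right| .
\end{equation}
This quantity compares the two maps one coordinate at a time. Nevertheless, it controls every monotone function of all $s$ coordinates.

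\begin{lemma}\label{lem:compare}
Let $T,T':[0,1]^m\to[q]^s$ be monotone, and suppose that $\PP(\Delta(U)>1/3)\le\tau$. Then for every monotone $\phi:[q]^s\to[0,1]$,
\[\|\phi\circ T-\phi\circ T'\|_1\le10\tau .\]
\end{lemma}
\begin{proof}
Condition on $U=u$, where $\Delta(u)\le1/3$. Fix $i$, and let $t\in[q]$ be a conditional median of $T_i(U^{(1)})$. If $T_i(U^-)>t$, then $T_i(U^{(j)})>t$ for all $j\in[r]$. The copies are conditionally independent, so this has probability at most $2^{-r}$. If $T'_i(U^+)<t$, then $T'_i(U^{(j)})<t$ for all $j\in[r]$, which has probability at most $(1/2+1/3)^r$. Outside these two events,
\[T_i(U^-)\le t\le T'_i(U^+).\]
Let $E$ be the event that $T(U^-)\not\preceq T'(U^+)$. Since $(5/6)^r\le e^{-r/6}\le\tau/s$, a union bound over $i$ gives $\PP(E)\le\tau+2\tau=3\tau$.

By monotonicity, the positive part of $\phi(T(U))-\phi(T'(U))$ is at most
\[
\big[\phi(T(U))-\phi(T(U^-))\big]+\one_E+\big[\phi(T'(U^+))-\phi(T'(U))\big].
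\]
By Lemma \ref{lem:sprinkle}(b), its expectation is at most $5\tau$. Exchanging $T$ and $T'$ bounds the negative part.
\end{proof}

\begin{remark}
Amplifying the probability of a monotone event by superposing independent copies is the sprinkling argument of random graph theory \cite{BoT87}. Related one-sided approximations are used in monotone circuit complexity \cite{Rossman14}. We are not aware of an earlier use for approximating an unknown design.
\end{remark}

To count maps, we use the spectrum of $N$ (see \cite{OD14}). Divide $[0,1]^m$ into $L^m$ equal \emph{subcubes}. A \emph{step function} is a function that is constant on each subcube. We identify it with a function on $\mathbb Z_L^m$, with Fourier coefficients $\hat h(a)$. Let $|a|$ be the number of nonzero entries of $a$. The operator $N$ multiplies $\hat h(a)$ by $(1-\delta)^{|a|}$. Hence, for every real step function $h$ and integer $D\ge1$,
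\begin{equation}\label{eq:fourier}
\|Nh\|_2^2\le\langle h,Nh\rangle\le\sum_{|a|\le D}|\hat h(a)|^2+e^{-\delta D}\|h\|_2^2 .
\end{equation}
The sum has at most $(mL)^D$ terms, and $|\hat h(a)|\le\|h\|_1$ for all $a$.

\section{Discretization of the Inputs}\label{sec:discrete}
For each input coordinate, choose a finite set of \emph{cut points} in $\overline\R$ that includes $\pm\infty$. The open intervals between consecutive cut points are the \emph{gaps}. The \emph{mass} of a gap $J$ of coordinate $i$ is $\PP(X_i\in J)$. Let $x^\downarrow$ and $x^\uparrow$ be obtained by rounding each coordinate of $x$ down and up to a cut point. A coordinate that equals a cut point is unchanged, so atoms need no special treatment.

The cut points and gaps partition $\overline\R$ into \emph{pieces}. Number them in increasing order, and let $\bar x_i$ be the number of the piece containing $x_i$. Suppose that each coordinate has at most $q$ pieces. For monotone $g:\R^s\to[0,1]$, we can then write
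\[g(x^\downarrow)=\bar g(\bar x),\qquad\bar g:[q]^s\to[0,1]\ \text{ monotone}.\]
Here $\bar g$ evaluates $g$ at the lower endpoints of the pieces, and an unused number stands for $+\infty$.

\begin{lemma}\label{lem:gaps}
Let $\gamma\in(0,1]$ and $n_0(\gamma)\triangleq\lceil3\gamma^{-1}\log(6s/(\gamma\epsilon))\rceil$. Take the finite cut points of each coordinate to be its values in $n_0(\gamma)$ independent samples. With probability at least $1-\epsilon/2$, every gap of every coordinate in $I^\star$ has mass at most $\gamma$.
\end{lemma}

\begin{lemma}\label{lem:bracket}
Let $X\in\R^s$, let $g:\R^s\to[0,1]$ be monotone, and suppose that every gap has mass at most $\gamma$.
\begin{enumerate}
\item[(a)] Let $D_0\triangleq\lceil\delta^{-1}\log(s/\tau)\rceil$ and $\gamma_0\triangleq(\tau/s)(mL)^{-D_0}$. If $X$ is a monotone design with $m$ sources and $\gamma\le\gamma_0$, then $\E[g(X^\uparrow)-g(X^\downarrow)]\le4\tau$.
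\item[(b)] If $X$ is totally positive, then $\E[g(X^\uparrow)-g(X^\downarrow)]\le s\gamma$.
\end{enumerate}
\end{lemma}

Part (a) leads to an alphabet of size $q=\exp(\tilde O(\sqrt m/\epsilon))$. In the next section, we must therefore avoid multiplying the exponent by $\log q$.

\section{Construction of a Universal Net}\label{sec:net}
The following is our key result. The set $\mathcal H$ is chosen before both the function and the design.

\begin{theorem}\label{thm:net}
Let $s,m,q\in\mathbb N$, $\tau\in(0,1/2]$, and $b\triangleq\lfloor\log_2q\rfloor+1$. There is a finite set $\mathcal H=\mathcal H(s,m,q,\tau)$ of monotone functions from $[q]^s$ to $[0,1]$, with
\[\log|\mathcal H|\le q\exp\left(\frac{C\sqrt m}{\tau}\log^3\frac{smb}{\tau}\right),\]
such that for every monotone $T:[0,1]^m\to[q]^s$ and every monotone $g:[q]^s\to[0,1]$,
\[\min_{h\in\mathcal H}\|g\circ T-h\circ T\|_1\le16\tau .\]
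\end{theorem}
\begin{proof}
We use the parameters \eqref{eq:params}, together with
\[\eta\triangleq\frac{\tau^2}{27sb^2},\qquad D\triangleq\lceil\delta^{-1}\log(1/\eta)\rceil .\]
Let $\mathcal J$ be the family of dyadic intervals $\{\ell2^j+1,\dots,(\ell+1)2^j\}$ contained in $[q]$. It has at most $2q$ members. Each point of $[q]$ lies in at most $b$ of them, and each initial segment of $[q]$ is a disjoint union of at most $b$ of them.

Call $(T,g)$ \emph{admissible} if $T:[0,1]^m\to[q]^s$ is a monotone step function and $g:[q]^s\to[0,1]$ is monotone. Let $v(T,g)$ list the Fourier coefficients with $|a|\le D$ of the functions
\[g\circ T\qquad\text{and}\qquad\one\{T_i\in J\},\quad i\in[s],\ J\in\mathcal J .\]
This vector has complex dimension $M\le3sq(mL)^D$. By Parseval's identity, its squared Euclidean norm is at most $sb+1$. Choose a maximal collection of admissible pairs whose vectors are more than $\eta$ apart, and let $\mathcal H$ be the set of their second components. Comparing volumes,
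\[\log|\mathcal H|\le2M\log\left(1+2\sqrt{sb+1}/\eta\right).\]
Each of $r$, $\log(1/\eta)$ and $\log(mL)$ is at most $C\log(smb/\tau)$, which gives the stated size.

Now let $(T,g)$ be admissible. By maximality, some chosen pair $(T',g')$ has $\|v(T,g)-v(T',g')\|_2\le\eta$. Let $h_{iJ}=\one\{T_i\in J\}-\one\{T'_i\in J\}$, so that $\sum_{i,J}\|h_{iJ}\|_2^2\le2sb$. Since $e^{-\delta D}\le\eta$, inequality \eqref{eq:fourier} gives
\[\sum_{i,J}\|Nh_{iJ}\|_2^2\le\eta^2+2sb\eta\le3sb\eta .\]
Decompose the initial segments in \eqref{eq:Delta} into dyadic intervals. By the Cauchy--Schwarz inequality, $\Delta^2\le b\sum_{i,J}(Nh_{iJ})^2$ pointwise. Therefore,
\[\PP(\Delta(U)>1/3)\le9\,\E[\Delta(U)^2]\le27sb^2\eta\le\tau,\]
and Lemma \ref{lem:compare} yields $\|g'\circ T'-g'\circ T\|_1\le10\tau$.

Write $G=g\circ T$ and $G'=g'\circ T'$. Applying \eqref{eq:fourier} again, $\|N(G-G')\|_2^2\le\eta^2+\eta\le\tau^2$. Together with Lemma \ref{lem:sprinkle}(b), this shows that
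\begin{align*}
\|g\circ T-g'\circ T\|_1&\le\|G-NG\|_1+\|N(G-G')\|_1+\|NG'-G'\|_1+\|G'-g'\circ T\|_1\\
&\le2\tau+\tau+2\tau+10\tau=15\tau .
\end{align*}

Finally, let $T$ be any monotone map. Let $T_0(u)$ be the value of $T$ at the lower corner of the subcube containing $u$. Then $(T_0,g)$ is admissible and $T(u-1/L)\preceq T_0(u)\preceq T(u)$. By Lemma \ref{lem:sprinkle}(a), we have $\|\phi\circ T-\phi\circ T_0\|_1\le m/L\le\tau/2$ for every monotone $\phi:[q]^s\to[0,1]$. Choose $g'\in\mathcal H$ for the pair $(T_0,g)$, and apply this bound with $\phi=g$ and with $\phi=g'$.
\end{proof}

\section{Estimation guarantees for the MMI Model}\label{sec:estimation}
Theorem \ref{thm:main} is attained by least squares over the universal net.

\begin{algorithm}[ht]
\caption{Universal Net Regression}\label{alg:net}
\begin{algorithmic}[1]
\Require Samples from the model \eqref{eq:model}, and values $s$, $m$, $\epsilon$
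\Ensure A monotone function $\hat g$ of $s$ coordinates
\State Let $\tau=\epsilon/120$, let $\gamma_0$ be as in Lemma \ref{lem:bracket}(a), and let $q=2n_0(\gamma_0)+3$.
\State Use the first $n_0(\gamma_0)$ samples to define cut points.
\State Let $\mathcal G=\{x\mapsto h(\bar x_I):h\in\mathcal H(s,m,q,\tau),\ I\subseteq[d],\ |I|=s\}$.
\State Return a function $\hat g\in\mathcal G$ minimizing the squared error on the remaining samples.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The labeling number method of \cite{GG19,GG20} cannot give a subexponential bound for this class. Among $n$ uniform points of $\{0,1\}^s$, the expected number of comparable pairs is at most $n^2(3/4)^s$. Unless $n$ is exponential in $s$, the sample is typically an antichain, and every labeling of it is monotone.
\end{remark}

We now turn to Theorem \ref{thm:greedy}. Given cut points, define the binary features $B_j(x)\triangleq\one\{\bar x_i\ge t\}$ for $j=(i,t)\in[d]\times[q]$. For a set $S$ of features, write $B_S=(B_j(X))_{j\in S}$, and let
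\[
g_S(X)\triangleq\E[Y\mid B_S],\qquad R(S)\triangleq\|g^\star-g_S\|_2^2,\qquad c_j(S)\triangleq\E\left[(Y-g_S(X))B_j(X)\right].
\]
Under total positivity, a large remaining loss is always detected by a single feature. This is true even when $S$ contains features of irrelevant coordinates.

\begin{lemma}\label{lem:gain}
Suppose that $X$ is totally positive, and that every gap of every coordinate in $I^\star$ has mass at most $\gamma$. For every set $S$ of features,
\[R(S)\le s\gamma+\sum_{j\in I^\star\times[q]}c_j(S).\]
Moreover, $R(S)-R(S\cup\{j\})\ge c_j(S)^2$ for every $j$.
\end{lemma}

Lemma \ref{lem:gain} leads to Algorithm \ref{alg:greedy}. Its proof uses a covariance comparison in the manner of Newman \cite{Newman80}. Greedy conditioning has previously been used to learn the structure of ferromagnetic models with hidden variables \cite{BKM19,Goel20}, and to fit monotone functions under product distributions \cite{BLT20}. Here we need no parametric model and no bound on the strength of the interactions.

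\begin{algorithm}[ht]
\caption{Greedy MMI Regression}\label{alg:greedy}
\begin{algorithmic}[1]
\Require Samples from the model \eqref{eq:model}, and values $s$, $\epsilon$
\Ensure A function $\hat g:\R^d\to[0,1]$
\State Let $\gamma=\epsilon/(8s)$, $q=2n_0(\gamma)+3$, $\kappa=\epsilon/(8sq)$ and $K=\lceil4/\kappa^2\rceil$.
\State Let $n_1=\lceil256(K+1)2^K/(\epsilon\kappa^2)\rceil$ and $n_2=\lceil128\kappa^{-2}\log(8dqK/\epsilon)\rceil$.
\State Use $n_0(\gamma)$ samples to define cut points. Set $S=\emptyset$.
\For{$K$ rounds}
\State On $n_1$ fresh samples, let $\hat g_S$ average $Y$ for each value of $B_S$, with $0$ for unseen values.
\State On $n_2$ fresh samples, compute the mean $\hat c_j$ of $(Y-\hat g_S(X))B_j(X)$ for every $j$.
\State Add to $S$ a feature maximizing $\hat c_j$.
\EndFor
\State Recompute $\hat g_S$ on $n_1$ fresh samples, and return it.
\end{algorithmic}
\end{algorithm}

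\section{Lower Bounds}\label{sec:lower}
In this section, $d=s$ and $Y=g^\star(X)$. The first bound is essentially due to \cite{BCOST15}, and uses the random formulas of Talagrand \cite{Talagrand96}. We include a proof for our loss and range of parameters.

\begin{proposition}\label{prop:lower}
Let $X$ be uniform on $\{0,1\}^s$, and let $s^{-1/2}\le\epsilon\le c$. An estimator that is $\epsilon$-accurate for every monotone $g^\star$ requires $n\ge\exp(c\sqrt s/\epsilon)$.
\end{proposition}

A random vector is \emph{associated} if any two bounded monotone functions of it have nonnegative covariance. This weaker form of positive dependence can force an exponential sample size.

\begin{proposition}\label{prop:assoc}
For $s\ge2$, there is an associated design on $\{0,1\}^s$ with the following property. If $\epsilon<1/36$, an estimator that is $\epsilon$-accurate for every monotone $g^\star$ requires $n>\binom{s}{\lfloor s/2\rfloor}$, even if it knows the design.
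\end{proposition}

Finally, under a monotone design, approximation by polynomials can require degree nearly linear in $s$ and $m$. Thus Theorem \ref{thm:main} does not follow from low-degree regression on the inputs.

\begin{proposition}\label{prop:degree}
For every $\ell\ge2$, there are a monotone design on $\{0,1\}^s$ with $m$ sources, where $s\le C\ell\log^2\ell$ and $m\le C\ell\log\ell$, and a monotone $g^\star:\{0,1\}^s\to\{0,1\}$, such that $\|P-g^\star\|_2\ge1/8$ for every polynomial $P$ of degree at most $\ell-2$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
We have shown that the subexponential sample bound for monotone estimation extends from independent inputs to all totally positive designs, and that the design need not be known. The main open question is whether the running time can also be made subexponential in $s$. Proposition \ref{prop:degree} concerns general monotone designs, and we do not know whether low-degree approximation holds under total positivity. It would also be interesting to remove the logarithms in the exponent, and to find the best bound for these designs when $k$ is much smaller than $s$.

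\section{Deferred proofs}\label{sec:proofs}
We use the FKG inequality \cite{FKG71} in the following form. If a mass function on a finite product of chains satisfies \eqref{eq:lattice}, then any two monotone functions have nonnegative covariance. The same holds after conditioning on a product set of positive probability, since such conditioning preserves \eqref{eq:lattice}.

\begin{proof}[Proof of Lemma \ref{lem:sprinkle}]
For (a), it suffices by symmetry to treat $0\le t\le1$. When $m=1$,
\[\E[G(U+t)-G(U)]=tG(1)-\int_0^tG(u)\,du\le t .\]
For general $m$, shift one coordinate at a time.

For (b), let $V=U\vee U^{(1)}\vee\dots\vee U^{(r)}$. The coordinates of $V$ are independent. Each is the maximum of $Z+1$ independent uniform variables, where $Z\sim\mathrm{Binom}(r,\delta)$, and so has density $p(u)=\E[(Z+1)u^Z]$. Since $|(z+1)u^z-1|\le z$ for all integers $z\ge0$ and all $u\in[0,1]$, we have $|p-1|\le r\delta$.

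The Kullback--Leibler divergence of $V$ from $U$ is therefore at most $m\int(p-1)^2\le m(r\delta)^2$. By Pinsker's inequality, their total variation distance is at most $r\delta\sqrt m=\tau/2$. Using (a),
\[\E[G(U^+)]=\E[G(V+1/L)]\le\E[G(U+1/L)]+\tau/2\le\E[G(U)]+\tau .\]
The bound for $U^-$ is symmetric. Finally, $U$ and $U^{(1)}$ both lie between $U^-$ and $U^+$, so
\[\|G-NG\|_1\le\E|G(U)-G(U^{(1)})|\le\E[G(U^+)-G(U^-)]\le2\tau.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tp}]
First suppose that $X$ takes finitely many values, which may lie in $\overline\R^s$. Let $\pi$ be the mass function of $(X_1,\dots,X_i)$. Let $a\preceq a'$ be in the support of $X_{<i}\triangleq(X_1,\dots,X_{i-1})$. For $t<t'$, inequality \eqref{eq:lattice} gives
\[\pi(a,t')\,\pi(a',t)\le\pi(a,t)\,\pi(a',t').\]
Summing over $t\le z<t'$ and rearranging, we obtain
\[\PP(X_i\le z\mid X_{<i}=a')\le\PP(X_i\le z\mid X_{<i}=a).\]
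Define $T_i(u)$ recursively as the $u_i$-quantile of $X_i$ given $X_{<i}=T_{<i}(u)$, where the $0$-quantile is the least point of the support. By induction, $T$ is monotone and $T(U)$ has the law of $X$.

In general, let $X^{(j)}$ be $X$ rounded down to the cut points $\{a/j:a\in\mathbb Z,\ |a|\le j^2\}\cup\{\pm\infty\}$. Then $X^{(j)}\to X$, and $X^{(j)}$ has the law of $T^{(j)}(U)$ for a monotone $T^{(j)}$. Pass to a subsequence along which $T^{(j)}$ converges in $\overline\R^s$ at every rational point.

Let $T$ and $T'$ be the coordinate-wise lower and upper limits. They are monotone and agree at rational points, so $T(u)\preceq T'(u)\preceq T(u+t)$ for all $t>0$. Let $\psi:\overline\R\to[0,1]$ be an increasing bijection. By Lemma \ref{lem:sprinkle}(a), $\E[\psi(T'_i(U))-\psi(T_i(U))]\le st$ for all $t>0$. Hence $T^{(j)}(U)\to T(U)$ almost surely, and $T(U)$ has the law of $X$.
\end{proof}

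\begin{proof}[Proof of Lemma \ref{lem:gaps}]
Fix $i\in I^\star$. Realize the sampled values of $X_i$ by applying its quantile function to independent uniform variables. Divide $[0,1]$ into $\lceil2/\gamma\rceil\le3/\gamma$ equal intervals. The preimage of a gap of mass greater than $\gamma$ is an interval of length greater than $\gamma$ containing none of the uniform variables. It contains one of the equal intervals. The probability of this event is at most $(3/\gamma)e^{-\gamma n_0(\gamma)/3}\le\epsilon/(2s)$. Now sum over $i\in I^\star$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bracket}]
For (a), write $X=T(U)$. Let $E_i$ be the event that $T_i(U^-)$ and $T_i(U^+)$ lie in the same gap. For a gap $J$ of coordinate $i$, let $A_J$ be the union of the subcubes that $T_i$ maps entirely into $J$. These sets are disjoint, and their volumes satisfy $|A_J|\le\gamma_0$.

Every point in the subcube of $U$ or of $U^{(1)}$ lies between $U^-$ and $U^+$. On $E_i$, the points $U$ and $U^{(1)}$ therefore belong to the same set $A_J$. By \eqref{eq:fourier},
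\[
\PP(E_i)\le\sum_J\langle\one_{A_J},N\one_{A_J}\rangle\le\sum_J\left[(mL)^{D_0}|A_J|^2+e^{-\delta D_0}|A_J|\right]\le\frac{2\tau}{s}.
\]
Outside $E_i$, the interval $[T_i(U^-),T_i(U^+)]$ contains a cut point. Thus $T(U^-)^\uparrow\preceq T(U^+)^\downarrow$ with probability at least $1-2\tau$. Applying Lemma \ref{lem:sprinkle}(b) twice,
\[
\E[g(T(U)^\uparrow)]\le\E[g(T(U^-)^\uparrow)]+\tau\le\E[g(T(U^+)^\downarrow)]+3\tau\le\E[g(T(U)^\downarrow)]+4\tau .
\]

For (b), pass from $X^\downarrow$ to $X^\uparrow$ one coordinate at a time. At step $i$, let $Z$ be the vector of the other rounded coordinates, which is a monotone function of $\bar X$. We write the $i$th argument of $g$ first. For each piece $J$ of coordinate $i$ with positive probability, let
\[\alpha_J=\E[g(\inf J,Z)\mid X_i\in J],\qquad\alpha'_J=\E[g(\sup J,Z)\mid X_i\in J].\]
Suppose that $J$ precedes $J'$. Apply the FKG inequality, conditionally on $X_i\in J\cup J'$, to $g(\sup J,Z)$ and $\bar X_i$. Since $\sup J\le\inf J'$, this gives
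\[\alpha'_J\le\E[g(\sup J,Z)\mid X_i\in J']\le\alpha_{J'}.\]
Consequently $\sum_J(\alpha'_J-\alpha_J)\le1$. The terms are nonnegative and vanish when $J$ is a cut point. Step $i$ therefore increases the expectation by $\sum_J\PP(X_i\in J)(\alpha'_J-\alpha_J)\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We analyze Algorithm \ref{alg:net}. Condition on cut points satisfying the conclusion of Lemma \ref{lem:gaps}, which fails with probability at most $\epsilon/2$. By Lemma \ref{lem:bracket}(a), $\E|g^\star(X)-\bar g^\star(\bar X_{I^\star})|\le4\tau$. The vector $\bar X_{I^\star}$ has the law of a monotone function of $U$ with values in $[q]^s$. By Theorem \ref{thm:net}, some $h_0\in\mathcal G$ satisfies
\[\|h_0-g^\star\|_2^2\le\|h_0-g^\star\|_1\le20\tau=\epsilon/6 .\]

For $h\in\mathcal G$, let $e_h=\|h-g^\star\|_2^2$ and $W_h=(Y-h(X))^2-(Y-g^\star(X))^2$. Then $|W_h|\le1$, $\E[W_h]=e_h$ and $\E[W_h^2]\le4e_h$. Let $\overline W_h$ be the mean of $W_h$ over the remaining $n'$ samples. By Bernstein's inequality and a union bound, with probability at least $1-\epsilon/2$,
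\[|\overline W_h-e_h|\le\frac{e_h}{2}+\zeta\quad\text{for all }h\in\mathcal G,\qquad\text{where }\zeta=\frac{C\log(4|\mathcal G|/\epsilon)}{n'} .\]
Since $\overline W_{\hat g}\le\overline W_{h_0}$, it follows that $e_{\hat g}\le3e_{h_0}+4\zeta\le\epsilon/2+4\zeta$. This is at most $\epsilon$ provided that
\[n'\ge\frac C\epsilon\left(s\log\frac{ed}{s}+\log|\mathcal H|+\log\frac4\epsilon\right).\]

It remains to bound $q$ and $\log|\mathcal H|$. Let $\Lambda=\log(sm/\epsilon)$. By \eqref{eq:params}, $D_0\log(mL)\le C\sqrt m\,\Lambda^3/\epsilon$, so that
\[n_0(\gamma_0)\le q\le\exp\left(C\sqrt m\,\Lambda^3/\epsilon\right).\]
The parameter $b$ of Theorem \ref{thm:net} then satisfies $\log(smb/\tau)\le C\Lambda$. Hence $\log|\mathcal H|\le\exp(C\sqrt m\,\Lambda^3/\epsilon)$ as well, which proves the sample bound. The last assertion follows from Proposition \ref{prop:tp}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gain}]
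Write $g^\downarrow(x)=g^\star(x^\downarrow)$, and let
\[\Sigma(x)=\sum_{j\in I^\star\times[q]}B_j(x)=\sum_{i\in I^\star}\bar x_i .\]
Raising $\bar x_i$ by one, for $i\in I^\star$, increases $\Sigma$ by one and $g^\downarrow$ by at most one. Hence $\Sigma-g^\downarrow$ is monotone. We claim that
\begin{equation}\label{eq:cov}
\Cov\left(g^\star,\ \Sigma-g^\downarrow\mid B_S\right)\ge0 .
\end{equation}
Add cut points until every gap has mass at most $\gamma'$, and let $g'$ be $g^\star$ evaluated after rounding down to these finer cut points. Each value of $B_S$ specifies a product set. The FKG inequality for the finer discretization thus gives \eqref{eq:cov} with $g'$ in place of $g^\star$. By Lemma \ref{lem:bracket}(b), $\|g'-g^\star\|_1\le s\gamma'$. Letting $\gamma'\to0$ proves the claim.

Taking expectations in \eqref{eq:cov}, and using Lemma \ref{lem:bracket}(b) once more,
\[
R(S)=\E[(g^\star-g_S)g^\star]\le\E[(g^\star-g_S)g^\downarrow]+s\gamma\le\E[(g^\star-g_S)\Sigma]+s\gamma .
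\]
This is the first assertion, because $c_j(S)=\E[(g^\star-g_S)B_j]$. For the second, note that $c_j(S)=\E[(g_{S\cup\{j\}}-g_S)B_j]$. By the Cauchy--Schwarz inequality and orthogonality,
\[c_j(S)^2\le\|g_{S\cup\{j\}}-g_S\|_2^2=R(S)-R(S\cup\{j\}).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
We analyze Algorithm \ref{alg:greedy}. The conclusion of Lemma \ref{lem:gaps} fails with probability at most $\epsilon/2$.

Consider one computation of $\hat g_S$, conditionally on the past. Suppose that a value of $B_S$ has probability $p>0$ and is observed $Z$ times. Given $Z$, the mean squared error on that value is at most $1/(Z+1)$. Also $\E[1/(Z+1)]\le1/(n_1p)$. Summing over at most $2^K$ values, we obtain $\E\|\hat g_S-g_S\|_2^2\le2^K/n_1$. By Markov's inequality, all $K+1$ computations satisfy $\|\hat g_S-g_S\|_2\le\kappa/8$, except with probability $\epsilon/4$.

By Hoeffding's inequality, every $\hat c_j$ in every round is within $\kappa/8$ of its conditional mean, except with probability $2dqKe^{-n_2\kappa^2/128}\le\epsilon/4$. Outside these three exceptional events, $|\hat c_j-c_j(S)|\le\kappa/4$ throughout.

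Suppose that $R(S)>\epsilon/4$ at the start of a round. Since $s\gamma=\epsilon/8$, Lemma \ref{lem:gain} provides a feature with $c_j(S)>\epsilon/(8sq)=\kappa$. The selected feature then has $c_j(S)>\kappa/2$, and $R$ decreases by more than $\kappa^2/4$. The value of $R$ starts at most at $1$ and never increases. Therefore $R(S)\le\epsilon/4$ after $K$ rounds, and the output satisfies
\[\|\hat g_S-g^\star\|_2^2=R(S)+\|\hat g_S-g_S\|_2^2\le\frac\epsilon4+\frac{\kappa^2}{64}\le\epsilon .\]

Each of $q$, $1/\kappa$ and $K$ is at most $(s/\epsilon)^C$. The number of samples, $n_0(\gamma)+(K+1)n_1+Kn_2$, thus obeys the stated bound. Each sample is processed in $O(dq+K)$ operations, and each table $\hat g_S$ has at most $n_1$ entries.
\end{proof}

For the next two proofs, we may clip the estimator to $[0,1]$. An $\epsilon$-accurate estimator then has expected squared loss at most $2\epsilon$.

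\begin{proof}[Proof of Proposition \ref{prop:lower}]
Identify points of $\{0,1\}^s$ with subsets of $[s]$. Let $C_0\ge1$ be a constant chosen below, and set
\[a=\lceil s/2\rceil,\qquad w=\lceil C_0\epsilon\sqrt s\rceil,\qquad\ell=\lfloor s/(4w)\rfloor .\]
If $c$ is small enough, then $s$ is large and $w\le2C_0\epsilon\sqrt s\le\sqrt s$. By Stirling's formula, the band $A=\{x:a\le|x|<a+w\}$ has probability at least $c_0w/\sqrt s\ge c_0C_0\epsilon$, for an absolute constant $c_0$. Since $a-\ell\ge s/4$,
\[\binom{a+w}{\ell}\Big/\binom a\ell=\prod_{i=0}^{\ell-1}\left(1+\frac{w}{a-i}\right)\le e^{4w\ell/s}\le e .\]

Form a family $\mathcal T$ by including each $\ell$-subset independently with probability $\frac12\binom{a+w}{\ell}^{-1}$. Give each $S\in\mathcal T$ an independent fair bit $\xi_S$. Let $g^\star$ equal $0$ below the band and $1$ above it. In the band, let $g^\star(x)=1$ exactly when $x$ contains some $S\in\mathcal T$ with $\xi_S=1$. This function is monotone.

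For $x\in A$, the number of members of $\mathcal T$ contained in $x$ is binomial with mean $\lambda\in[1/(2e),1/2]$. It equals one with probability at least $\lambda(1-\lambda)\ge1/(4e)$. Suppose that a fresh test point lies in $A$ and contains exactly one member $S$. If $n\le2^{\ell-1}$, then with probability at least $1/2$ no training point contains $S$. In that case the test label $\xi_S$ is independent of the data, and the expected squared error is at least $1/4$.

The average loss is thus at least $c_0C_0\epsilon/(32e)$, which exceeds $2\epsilon$ for large $C_0$. We conclude that $n>2^{\ell-1}\ge\exp(c\sqrt s/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:assoc}]
With probability $1/3$ each, let $X$ be the all-zeros vector, the all-ones vector, or a uniform vector with $\lfloor s/2\rfloor$ ones. Consider two nonconstant monotone Boolean functions, and let $p_{ij}$ be the probability that they take the values $i$ and $j$. Then $p_{00},p_{11}\ge1/3$ and $p_{01}+p_{10}\le1/3$. Their covariance is
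\[p_{00}p_{11}-p_{01}p_{10}\ge\tfrac19-\tfrac1{36}>0.\]
Every monotone function on $\{0,1\}^s$ is a constant plus a nonnegative combination of such functions, so $X$ is associated.

Label the middle layer with independent fair bits, and let $g^\star$ equal $0$ below this layer and $1$ above it. If $n\le\binom s{\lfloor s/2\rfloor}$, a test point is an unseen point of the middle layer with probability at least $\frac13\cdot\frac23$. The average loss is then at least $1/18>2\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:degree}]
Take $\ell$ layers of $w=\lceil50\log(24\ell)\rceil$ nodes. Each node $v$ carries two independent fair bits $W_{v0},W_{v1}$. These are the $m=2\ell w$ sources. The design $X=T(W)$ lists the following monotone functions:
\begin{itemize}
\item both bits of each node in the first layer;
\item $W_{v0}\wedge W_{v1}$ and $W_{v0}\vee W_{v1}$, for every node $v$;
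\item for all nodes $v,v'$ in consecutive layers, the two \emph{edge variables}
\[(W_{v0}\wedge W_{v'0})\vee(W_{v1}\wedge W_{v'1})\qquad\text{and}\qquad(W_{v0}\wedge W_{v'1})\vee(W_{v1}\wedge W_{v'0}).\]
\end{itemize}
Thus $s\le C\ell w^2$. Call a node \emph{full} if both of its bits are $1$, and \emph{split} if exactly one is. Call $W$ \emph{typical} if, in every layer, the number of full nodes is within $w/10$ of $w/4$ and more than $w/4$ nodes are split. By Hoeffding's inequality, $W$ is atypical with probability at most $3\ell e^{-w/50}\le1/8$.

We claim that if $W,W'$ are typical and $T(W)\preceq T(W')$, then $W\preceq W'$. Every node that is full in $W$ is full in $W'$, and every node that is split in $W$ is split or full in $W'$. At most $w/5$ nodes of a layer become full. Hence each layer has a node that is split in both configurations.

We show by induction over the layers that all such nodes have the same bits in $W$ and $W'$. In the first layer, the bits are coordinates of $X$, so this is immediate. For two split nodes in consecutive layers, exactly one edge variable equals $1$, and it records whether their bits agree. If the nodes are split in both configurations, then $T(W)\preceq T(W')$ forces the same edge variable to equal $1$ in both. This completes the induction and proves the claim.

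Fix a node $v$ in the last layer. Let $g^\star(x)=1$ exactly when $T(W')\preceq x$ for some typical $W'$ with $W'_{v1}=1$. This function is monotone. By the claim, $g^\star(T(W))=W_{v1}$ for every typical $W$. With $\psi=W_{v1}-W_{v0}$, we obtain
\[\E[\psi\,g^\star(X)]\ge\E[\psi\,W_{v1}]-\tfrac18=\tfrac18 .\]

Now consider a monomial in $X$ of degree at most $\ell-2$. For some $j<\ell$, it contains no edge variable between layers $j$ and $j+1$. Exchange the two bits of every node beyond layer $j$. This preserves the law of $W$ and the value of the monomial, and it changes the sign of $\psi$. Hence $\E[\psi P(X)]=0$ for every polynomial $P$ of degree at most $\ell-2$. Since $|\psi|\le1$,
\[\|g^\star-P\|_2\ge\E\left[\psi\,(g^\star(X)-P(X))\right]\ge\tfrac18.\qedhere\]
\end{proof}

\end{document}
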